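# Universal Couplings for Orlicz-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the quantile coupling is optimal for all convex costs at once. The sliced Orlicz-Wasserstein distance of Tran and Nguyen exploits this fact by projecting to one dimension. We show that the fact survives in every dimension, up to an absolute constant, as soon as one of the two measures is log-concave. For any norm on $\mathbb R^d$, any log-concave $\mu$ and any $\nu$ with a finite first moment, a single coupling attains every Orlicz-Wasserstein distance within a factor $400$. The same coupling and constant serve for $\operatorname W_1$, for $\operatorname W_\infty$ and for exponential costs. The result extends to Borell's convex measures, which may have heavy tails, and to Gaussian measures on Banach spaces. It yields a multivariate quantile representation, a Lyapunov inequality between Wasserstein distances, and an interpolation theorem for nonlinear maps of measures. Conversely, the uniform law on a domain has this property uniformly over norms only if the domain is convex. The Brenier map fails to have it even on a disc.

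## 1 Introduction

A transport distance summarizes the displacements of a coupling by one number. The Wasserstein distance $\operatorname W_p$ uses their $L^p$ norm. The Orlicz-Wasserstein (OW) distance $\operatorname W_\phi$ uses the Luxemburg norm of a convex function $\phi$ [17, 22]. A rapidly growing $\phi$ detects a small mass that travels far, which is useful in mixture models [16].

This freedom has a price, because the optimal coupling changes with $\phi$. It even changes with the scale parameter inside the Luxemburg norm, so one evaluation of OW requires a sequence of transport problems. The difficulty disappears on the line, where the quantile coupling solves all these problems [8]. Tran and Nguyen [24] build the sliced Orlicz-Wasserstein (SOW) distance on this observation. They compare generative models across several Orlicz functions, and they leave the choice of $\phi$ as a direction for future work.

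We ask whether one coupling can serve every $\phi$ without any projection. For general pairs it cannot: a gap in the support can force a choice between one long jump and a long detour made of short steps. Our main result is that convexity of one marginal removes every such conflict. If $\mu$ is log-concave, then every $\nu$ with a finite first moment has a coupling $\pi$ with $\mu$ such that

$$
\int\phi\Big(\frac{\|x-y\|}{400}\Big)\,\mathrm d\pi\ \le\ \inf_{\pi'\in\Pi(\mu,\nu)}\int\phi(\|x-y\|)\,\mathrm d\pi'
\qquad\text{for every Orlicz function }\phi .
$$

The constant does not depend on the dimension, the norm, the measures or $\phi$.

The closest earlier results concern special pairs of measures. For measures with a common copula, the coordinatewise quantile coupling is optimal for separable costs, but in general not for other powers of a norm [2]. For uniform random points in the square, one matching controls an exponential-square cost [23]. For uniform random points on a torus of dimension at least three, Goldman, Koch and Trevisan [15], following [11], bound all moments of the $p$-optimal matching, $p\ge2$, up to logarithms. Their constants depend on the dimension and on both exponents. Solutions that are good for all norms at once are also studied in scheduling [5, 14]. For an arbitrary target, we know of no earlier theorem giving one coupling that is nearly optimal for both $\operatorname W_1$ and $\operatorname W_\infty$, even when $\mu$ is uniform on a square.

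The paper makes three contributions.

1. We construct one coupling for all convex costs. The source may be any convex measure in the sense of Borell, or a bounded perturbation of one. The coupling can be taken to be a map when the source has no atoms.

2. We transfer the interpolation theory of function spaces to transport distances. For example, a log-concave source satisfies $\operatorname W_2\le400\sqrt{\operatorname W_1\operatorname W_\infty}$, and its sub-Gaussian OW distance is equivalent to $\sup_p\operatorname W_p/\sqrt p$. These statements need the endpoints $p=1,\infty$, or a constant that is uniform in $p$.

3. We prove a converse that characterizes convex domains. We also show that general $n$-point measures can force a loss of order $\sqrt n$, and that the quadratic optimal map cannot replace our coupling.

**Organization.** Section 2 recalls OW distances and convex measures. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in Appendices A–D. Appendix E records where the methods come from.

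**Notation.** We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$ and write $D(x,y)=\|x-y\|$. The Euclidean length of a vector is $|x|$, and the total mass of a measure is $|a|$. Measures are finite, nonnegative and Borel. The set $\mathcal P_1$ consists of the probability measures with a finite first moment. For measures of equal mass, $\Pi(a,b)$ is the set of their couplings. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The relation $A\asymp B$ means equality up to absolute constant factors.

## 2 Background

**OW distance.** An Orlicz function is a convex, strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Set

$$
\|f\|_{L^\phi(\pi)}=\inf\Big\{\lambda>0:\int\phi(|f|/\lambda)\,\mathrm d\pi\le1\Big\},
\qquad
\operatorname W_\phi(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\|D\|_{L^\phi(\pi)} .
$$

The value $+\infty$ is allowed. The norms of $L^p(\pi)$ give $\operatorname W_p$ for $1\le p\le\infty$. We also use $\operatorname W_1$ and $\operatorname W_\infty$ for unnormalized measures of equal mass. Existence of optimal couplings, the gluing lemma and Kantorovich–Rubinstein duality are used as in [25].

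**Quantile representation.** For $d=1$, the result of [8] gives

$$
\operatorname W_\phi(\mu,\nu)=\big\|F_\mu^{-1}-F_\nu^{-1}\big\|_{L^\phi(0,1)}. \tag{1}
$$

The function inside the norm does not depend on $\phi$. SOW averages a power of (1) over linear projections [24].

**Convex measures.** A measure $m$ is *convex* if

$$
m\big((1-s)A+sB\big)\ge\min\{m(A),m(B)\}
$$

for all nonempty compact $A,B$ and all $s\in(0,1)$. This property is preserved by linear images and by restriction to closed convex sets.

Borell [6] showed that a nonzero measure, other than a point mass, is convex exactly when it has a density $V^{-k}$ on the affine hull of its support. Here $k$ is the dimension of that hull and $V$ is a convex function with values in $(0,\infty]$. In particular, the support is convex. Examples include all log-concave laws and the multivariate Student laws.

For an integer $\Lambda\ge1$, we call $\mu$ *$\Lambda$-convex* if $\mu\le m\le\Lambda\mu$ for some convex measure $m$.

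## 3 Universal Couplings

### 3.1 Definition

For $\mu,\nu\in\mathcal P_1$, define the *excess profile*

$$
K(t)=K_{\mu,\nu}(t)=\min_{\pi\in\Pi(\mu,\nu)}\int(D-t)_+\,\mathrm d\pi,\qquad t\ge0 .
$$

This is the cost of transport when the first $t$ units of every journey are free. The minimizer depends on $t$.

**Definition 1.** A coupling $\pi\in\Pi(\mu,\nu)$ is *$C$-universal*, where $C\ge1$, if

$$
\int\Big(\frac DC-t\Big)_+\mathrm d\pi\le K(t)\qquad\text{for every }t\ge0 .
$$

For an Orlicz function $\phi$, let $\varsigma_\phi$ be the locally finite measure on $[0,\infty)$ with $\varsigma_\phi([0,t])=\phi'_+(t)$.

**Proposition 1.** *Let $\pi$ be $C$-universal. For every Orlicz function $\phi$, every $\lambda>0$ and every $\pi'\in\Pi(\mu,\nu)$,*

$$
\int\phi\Big(\frac D{C\lambda}\Big)\mathrm d\pi
\le\frac1\lambda\int K(\lambda t)\,\mathrm d\varsigma_\phi(t)
\le\int\phi\Big(\frac D\lambda\Big)\mathrm d\pi' . \tag{2}
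$$

*Moreover, $\|D\|_{L^\phi(\pi)}\le C\operatorname W_\phi(\mu,\nu)$, and $\|D\|_{L^p(\pi)}\le C\operatorname W_p(\mu,\nu)$ for all $1\le p\le\infty$.*

The proof is in Appendix A. In this language, the quantile coupling is $1$-universal.

### 3.2 Existence

**Theorem 1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $\mu,\nu\in\mathcal P_1$. If $\mu$ is convex, in particular if it is log-concave, then $\mu$ and $\nu$ have a $400$-universal coupling. If $\mu$ is $\Lambda$-convex, they have a $400\Lambda$-universal coupling.*

The main step reconciles the two extreme costs at one scale.

**Proposition 2.** *Let $\mu$ be a compactly supported $\Lambda$-convex probability measure, and let $r>0$. If $\operatorname W_\infty(\mu,\alpha)\le r$ and $\operatorname W_\infty(\mu,\beta)\le r$, then some $\pi\in\Pi(\alpha,\beta)$ satisfies*

$$
\|D\|_{L^\infty(\pi)}\le100\Lambda r,\qquad \int D\,\mathrm d\pi\le35\operatorname W_1(\alpha,\beta).
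$$

To prove it, we replace the long moves of a $\operatorname W_1$-optimal coupling by relays of short moves. Convexity guarantees that these relays can be routed without long detours. Theorem 1 then follows by composing such couplings along a sequence of scales adapted to $K$. Both proofs are in Appendix B.

**Theorem 2.**

*(a) If $\mu$ has no atoms in Theorem 1, there is a $(400\Lambda+1)$-universal coupling induced by a Borel map.*

*(b) Let $\mu,\nu$ be probability measures with finite first moments on a separable Banach space. Suppose that every finite-dimensional continuous linear image of $\mu$ is convex, as is the case for Gaussian $\mu$. Then $\mu$ and $\nu$ have a $400$-universal coupling.*

Theorem 2 and the corollaries below are proved in Appendix C.

**Remark 1 (Strong approximation).** Non-Euclidean norms matter in applications. With $\|x\|=\max_k|x_1+\dots+x_k|$ and Gaussian $\mu$, a coupling is a strong Gaussian approximation of a partial-sum process. Moment bounds such as Sakhanenko's [21] assert that a good coupling exists for a given exponent. By Theorem 1, any family of such polynomial or exponential bounds holds on one probability space, with the error multiplied by $400$. The summands need not be independent. Theorem 2(b) gives the same conclusion for Brownian motion with the uniform norm.

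### 3.3 Comparison Properties

In Corollaries 1, 3 and 4, $\mu,\nu\in\mathcal P_1$, the measure $\mu$ is $\Lambda$-convex, and $C=400\Lambda$. Distances written without arguments are between $\mu$ and $\nu$.

**Corollary 1.**

*(a) If $1\le p_0\le p_1\le\infty$, $\theta\in(0,1)$ and $1/p=(1-\theta)/p_0+\theta/p_1$, then*

$$
\operatorname W_p\le C\operatorname W_{p_0}^{1-\theta}\operatorname W_{p_1}^{\theta}.
$$

*(b) Let $\omega_\phi(u)=1/\phi^{-1}(1/u)$ be the fundamental function. If $0<\operatorname W_\infty<\infty$, then*

$$
\operatorname W_\phi\le C\operatorname W_\infty\,\omega_\phi(\operatorname W_1/\operatorname W_\infty).
$$

*(c) If $\mu$ is convex and $\psi_s(z)=e^{z^s}-1$ with $s\ge1$, then*

$$
\operatorname W_{\psi_s}\asymp\sup_{1\le p<\infty}p^{-1/s}\operatorname W_p .
$$

The one-sample bound in [24] rests on an inequality of the form (b), with the diameter of the support in place of $\operatorname W_\infty$. Part (c) converts any family of $\operatorname W_p$ estimates with growth $p^{1/s}$ into an OW estimate.

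The next result applies to arbitrary maps of measures, with no linearity assumption.

**Corollary 2.** *Let $\Phi:\mathcal P_1\to\mathcal P_1$ be $A$-Lipschitz for both $\operatorname W_1$ and $\operatorname W_\infty$, where $A>0$. If $\Phi(\alpha)$ is convex, then*

$$
\operatorname W_\phi\big(\Phi(\alpha),\Phi(\beta)\big)\le400A\operatorname W_\phi(\alpha,\beta)
$$

*for every $\beta\in\mathcal P_1$ and every Orlicz function $\phi$.*

### 3.4 Computational and Statistical Properties

We first obtain a multivariate counterpart of (1).

**Corollary 3.** *There is a nonincreasing function $\Delta:(0,1)\to[0,\infty)$, independent of $\phi$, such that*

$$
N_\phi\le\operatorname W_\phi\le\|\Delta\|_{L^\phi(0,1)}\le CN_\phi
$$

*for every Orlicz function $\phi$, where*

$$
N_\phi=\inf\Big\{\lambda>0:\frac1\lambda\int K(\lambda t)\,\mathrm d\varsigma_\phi(t)\le1\Big\}.
$$

The expression in the definition of $N_\phi$ is nonincreasing in $\lambda$. Once $K$ is known, a scalar bisection therefore determines any OW distance within the factor $C$. No further transport problem has to be solved.

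In practice the source is often a sample from $\mu$. The additional cost is then of the order of the sampling error.

**Corollary 4.** *Let $\alpha\in\mathcal P_1$, for example an empirical measure of $\mu$. There is $\pi\in\Pi(\alpha,\nu)$ such that, for every Orlicz function $\phi$,*

$$
\|D\|_{L^\phi(\pi)}\le C\operatorname W_\phi(\alpha,\nu)+2C\operatorname W_\phi(\alpha,\mu).
$$

### 3.5 Necessity of Convexity

**Theorem 3.** *Suppose that the support of $\mu\in\mathcal P_1$ is connected but not convex. For every $C\ge1$, there are an inner-product norm and a measure $\nu\in\mathcal P_1$ for which no $C$-universal coupling exists.*

Now let $\mu$ be uniform on the closure $S$ of a bounded connected open set. By Theorems 1 and 3, universal couplings exist with one constant for all targets and all norms **if and only if $S$ is convex**.

**Proposition 3.** *The following hold in the Euclidean plane.*

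*(a) For each integer $k\ge2$, there are two uniform measures on $n=2k^2+k$ points that have no $C$-universal coupling with $C<k$. They satisfy $\operatorname W_2^2\ge k\operatorname W_1\operatorname W_\infty$.*

*(b) Let $\mu$ be uniform on the unit disc. For every $C\ge1$, there is a target for which the unique $\operatorname W_2$-optimal coupling is not $C$-universal. In particular, a $1$-universal coupling need not exist.*

Thus Corollary 1(a) also fails for general measures. The proofs are in Appendix D.

## 4 Conclusion

When one marginal is convex, the choice of the Orlicz function changes the value of the distance, but one transport plan is nearly optimal for every choice. The one-dimensional fact behind SOW therefore has a dimension-free counterpart for OW itself.

The constant $400$ has not been optimized. The proof uses a separation argument and gives no efficient algorithm in high dimension. It also leaves the sample complexity of OW unchanged, so the computational and statistical reasons for slicing remain. Finding the best constant, and sampling efficiently from a universal coupling with a Gaussian source, are natural next problems.

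# Appendix to "Universal Couplings for Orlicz-Wasserstein Distances"

## A Basic Properties of the Excess Profile

**Lemma 1.** *Let $\mu,\nu,\mu',\nu'\in\mathcal P_1$.*

1. *$K$ is nonincreasing and $1$-Lipschitz, and $K(0)=\operatorname W_1(\mu,\nu)$.*
2. *$K(t)=\min\{\operatorname W_1(\rho,\nu):\operatorname W_\infty(\mu,\rho)\le t\}$.*
3. *$K_{\mu',\nu'}(t)\le K_{\mu,\nu}(t)+\operatorname W_1(\mu,\mu')+\operatorname W_1(\nu,\nu')$.*

*Proof.* The function $z\mapsto z_+$ is nondecreasing and $1$-Lipschitz. This gives the first claim and, after gluing, the third.

For the second, let $(X,Y)$ attain $K(t)$. Move $X$ toward $Y$ by the distance $\min\{t,\|X-Y\|\}$, and let $\rho$ be the law of the resulting point. Then $\operatorname W_\infty(\mu,\rho)\le t$ and $\operatorname W_1(\rho,\nu)\le K(t)$.

Conversely, given an admissible $\rho$, glue $X\sim\mu$, $Z\sim\rho$ and $Y\sim\nu$ so that $\|X-Z\|\le t$ and $(Z,Y)$ is $\operatorname W_1$-optimal. Then $(\|X-Y\|-t)_+\le\|Z-Y\|$, so $K(t)\le\operatorname W_1(\rho,\nu)$. ∎

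*Proof of Proposition 1.* We have $\phi(z)=\int(z-t)_+\,\mathrm d\varsigma_\phi(t)$, and hence

$$
\phi(z/\lambda)=\frac1\lambda\int(z-\lambda t)_+\,\mathrm d\varsigma_\phi(t).
$$

Integrating with $z=D/C$ against $\pi$ gives the left inequality in (2). Integrating with $z=D$ against $\pi'$ gives the right one. The bounds for $\operatorname W_\phi$ and for finite $p$ follow.

If $\operatorname W_\infty$ is finite, then $K(\operatorname W_\infty)=0$. Definition 1 then gives $D\le C\operatorname W_\infty$ $\pi$-almost everywhere. ∎

## B Proof of Theorem 1

Until the last step of Section B.5, $\mu$ is a compactly supported probability measure and $\mu\le m\le\Lambda\mu$ with $m$ convex. Their common support $\Omega$ is compact and convex. We write $e_s(x,y)=(1-s)x+sy$.

### B.1 An optimal coupling without congestion

**Lemma 2.** *Let $a,b\le m$ have equal mass. There is a $\operatorname W_1$-optimal $\gamma\in\Pi(a,b)$ such that $(e_s)_\#\gamma\le m$ for all $s\in[0,1]$.*

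*Proof.* The claim is trivial if $a=0$ or if $\Omega$ is a point. Otherwise, identify the affine hull of $\Omega$ with $\mathbb R^k$, so that $m$ has density $V^{-k}$ with $V$ convex. Let $\rho_0,\rho_1\le V^{-k}$ be the densities of $a$ and $b$.

Let $c_\varepsilon$ be the sum of $\varepsilon|\cdot|^2$ and a mollification of $\|\cdot\|$ at scale $\varepsilon$. It is smooth and strongly convex, and it converges to $\|\cdot\|$ locally uniformly as $\varepsilon\to0$. We use two standard facts.

- For a smooth strongly convex cost $c_\varepsilon(y-x)$ and compactly supported absolutely continuous marginals, the optimal coupling is unique and is induced by a map $T$. At $a$-almost every point, $T$ is approximately differentiable, and $\nabla T$ is diagonalizable with nonnegative eigenvalues [4, Theorems 6.2.4 and 6.2.7].
- Let $S$ be injective and approximately differentiable on a set of full $a$-measure. Then $S_\#a$ is absolutely continuous exactly when $\det\nabla S\ne0$ $a$-almost everywhere. In that case its density at $S(x)$ is $\rho_0(x)/|\det\nabla S(x)|$ [4, Lemma 5.5.3].

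Applying the first fact to the reverse problem shows that $T$ is injective on a set of full measure.

The same holds for $T_s=(1-s)\mathrm{id}+sT$ with $0<s<1$. Indeed, suppose that $T_sx=T_sx'$, and put $v=Tx-x$ and $v'=Tx'-x'$. Cyclical monotonicity reads

$$
c_\varepsilon(v)+c_\varepsilon(v')\le c_\varepsilon\big(sv+(1-s)v'\big)+c_\varepsilon\big((1-s)v+sv'\big).
$$

Strict convexity forces $v=v'$, and so $x=x'$.

By the second fact, $(T_s)_\#a$ has a density $\rho_s$. Apply concavity of the geometric mean to the eigenvalues of $\nabla T_s$. For $a$-almost every $x$, this gives

$$
\begin{aligned}
\rho_s(T_sx)^{-1/k}
&\ge\rho_0(x)^{-1/k}\big[(1-s)+s(\det\nabla T(x))^{1/k}\big]\\
&=(1-s)\rho_0(x)^{-1/k}+s\rho_1(Tx)^{-1/k}\\
&\ge(1-s)V(x)+sV(Tx)\ \ge\ V(T_sx).
\end{aligned}
$$

Thus the optimal coupling $\gamma_\varepsilon$ satisfies $(e_s)_\#\gamma_\varepsilon\le m$ for every $s$.

Let $\gamma$ be a weak subsequential limit of $\gamma_\varepsilon$ as $\varepsilon\to0$. The inequalities pass to the limit. Since the costs converge uniformly on $\Omega^2$, the limit is $\operatorname W_1$-optimal. ∎

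### B.2 Approximation by a Lipschitz function

**Lemma 3.** *Let $f,w\in C(\Omega)$ with $w\ge0$, and suppose that*

$$
f(y)-f(x)\le1+w(x)\qquad\text{whenever }\|x-y\|\le1. \tag{3}
$$

*There is a $2$-Lipschitz function $h$ on $\Omega$ such that each of the sets*

$$
E_+=\{f-h>2\},\qquad E_-=\{f-h<-2\}
$$

*has $\mu$-measure at most $2\Lambda\int w\,\mathrm d\mu$.*

*Proof.* **Increments along a segment.** Fix $x,y\in\Omega$. Put $\ell=\|x-y\|$ and $\bar w(x,y)=\int_0^1w(e_s(x,y))\,\mathrm ds$.

For $\tau\in(0,1)$, subdivide $[x,y]$ at the points at distance $\tau,\tau+1,\tau+2,\dots$ from $x$. Apply (3) to each piece, sum, and integrate over $\tau$. This gives

$$
f(y)-f(x)\le1+w(x)+\ell\big(1+\bar w(x,y)\big). \tag{4}
$$

**Choice of $h$.** Let $\Gamma$ be the even convex $C^1$ function with $\Gamma(0)=0$ and $\Gamma'(z)=\min\{1,(z-1)_+\}$ for $z\ge0$. Let $h$ minimize $\int\Gamma(f-h)\,\mathrm d\mu$ over the $2$-Lipschitz functions on $\Omega$. A minimizer exists by the Arzelà–Ascoli theorem, because $\Gamma(z)\to\infty$ as $|z|\to\infty$.

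Put $g=\Gamma'(f-h)$, so that $|g|\le1$. Differentiating along the segment from $h$ to any other $2$-Lipschitz function $h'$ gives

$$
\int gh'\,\mathrm d\mu\le\int gh\,\mathrm d\mu. \tag{5}
$$

The choices $h'=h\pm1$ show that $\int g\,\mathrm d\mu=0$. Hence $a=g_-\mu$ and $b=g_+\mu$ have equal mass, and both are at most $\mu$. By (5) and Kantorovich–Rubinstein duality,

$$
\int h\,\mathrm d(b-a)=2\operatorname W_1(a,b).
$$

**Mass of the exceptional sets.** Take $\gamma\in\Pi(a,b)$ from Lemma 2. Since $\gamma$ is optimal and $h$ is $2$-Lipschitz, the last identity forces $h(y)-h(x)=2\ell$ for $\gamma$-almost every $(x,y)$.

For almost every such pair, $g(x)<0<g(y)$. Therefore $(f-h)(x)<-1$ and $(f-h)(y)>1$, which gives

$$
f(y)-f(x)>2+2\ell .
$$

Comparing with (4), we obtain

$$
1+\ell<w(x)+\ell\,\bar w(x,y)\le(1+\ell)\big(w(x)+\bar w(x,y)\big).
$$

The length $\ell$ cancels, leaving $1\le w(x)+\bar w(x,y)$. Integrate against $\gamma$, and use $a\le\mu$ and $(e_s)_\#\gamma\le\Lambda\mu$:

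$$
|\gamma|\le(1+\Lambda)\int w\,\mathrm d\mu\le2\Lambda\int w\,\mathrm d\mu .
$$

Finally, $g=\pm1$ on $E_\pm$, so $\mu(E_\pm)\le|\gamma|$. ∎

### B.3 Relays of small mass

Suppose that a mass $a$ can be carried to $b$ by short moves when all of $\mu$ takes part. The next lemma shows that a relay $\eta$ of small mass is enough.

**Lemma 4.** *Let $a,b\le\mu$ have the same mass $q$, and suppose that $\operatorname W_\infty(\mu,\mu-a+b)\le r$, where $r>0$. There is a measure $\eta$ such that*

$$
\eta\le19\Lambda\mu,\qquad
|\eta|\le\frac{2\operatorname W_1(a,b)}r+4q,\qquad
\operatorname W_\infty(a+\eta,b+\eta)\le r .
$$

*Proof.* After rescaling the norm, we may assume $r=1$. Set

$$
B=2\operatorname W_1(a,b)+4q,\qquad G=\{(x,y)\in\Omega^2:\|x-y\|\le1\}.
$$

It suffices to find a measure $\kappa$ on $G$ whose marginals $\kappa_1,\kappa_2$ satisfy

$$
\kappa_2-\kappa_1=b-a,\qquad\kappa_1\le19\Lambda\mu,\qquad|\kappa|\le B. \tag{6}
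$$

Indeed, take $\eta=\kappa_1$. Then $\kappa+(\mathrm{id},\mathrm{id})_\#a$ is supported on $G$ and couples $a+\eta$ with $b+\eta$.

**Separation.** Consider the following set of pairs of signed measures on $\Omega$:

$$
\mathcal C=\big\{(\kappa_2-\kappa_1,\ \kappa_1+\xi):\ \kappa\ge0\text{ on }G,\ |\kappa|\le B,\ \xi\ge0\text{ on }\Omega\big\}.
$$

It is convex. It is also weak* closed, being the sum of a compact set and a closed cone.

If (6) has no solution, then $(b-a,19\Lambda\mu)\notin\mathcal C$. The Hahn–Banach theorem gives $f,w\in C(\Omega)$ with

$$
\int f\,\mathrm d(b-a)-19\Lambda\int w\,\mathrm d\mu
>\sup_{\kappa,\xi}\Big\{\int\big(f(y)-f(x)-w(x)\big)\mathrm d\kappa-\int w\,\mathrm d\xi\Big\}.
$$

The supremum is finite, so $w\ge0$. It then equals $B\lambda_0$, where $\lambda_0=\max_G\big(f(y)-f(x)-w(x)\big)_+$.

Choose $\lambda>\lambda_0$ so that the left side still exceeds $B\lambda$, and divide $f$ and $w$ by $\lambda$. Now (3) holds, and

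$$
\int f\,\mathrm d(b-a)>B+19\Lambda\int w\,\mathrm d\mu. \tag{7}
$$

**Contradiction.** Take $h$ and $E_\pm$ from Lemma 3. Let $\Theta(z)=\operatorname{sgn}(z)(|z|-2)_+$, and put $u=\Theta(f-h)$. Since $h$ is $2$-Lipschitz and $|f-h-u|\le2$,

$$
\int(f-u)\,\mathrm d(b-a)\le2\operatorname W_1(a,b)+4q=B. \tag{8}
$$

The function $\Theta$ is nondecreasing and $1$-Lipschitz. For $(x,y)\in G$, inequality (3) therefore gives

$$
u(y)-u(x)\le\big((f-h)(y)-(f-h)(x)\big)_+\le3+w(x).
$$

The left side can be positive only if $u(x)<0$ or $u(y)>0$, that is, only if $x\in E_-$ or $y\in E_+$. Hence, on $G$,

$$
u(y)-u(x)\le w(x)+3\cdot\mathbf 1_{E_-}(x)+3\cdot\mathbf 1_{E_+}(y).
$$

By hypothesis, some coupling of $\mu$ and $\mu-a+b$ is supported on $G$. Its second marginal is at most $2\mu$. Integrating the last inequality against this coupling gives

$$
\int u\,\mathrm d(b-a)\le\int w\,\mathrm d\mu+3\mu(E_-)+6\mu(E_+)\le(1+18\Lambda)\int w\,\mathrm d\mu .
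$$

Together with (8), this contradicts (7). ∎

### B.4 Proof of Proposition 2

**Isolating the long moves.** By gluing, choose $Z,Z'\sim\mu$, $X\sim\alpha$ and $Y\sim\beta$ such that $(X,Y)$ is $\operatorname W_1$-optimal, $\|Z-X\|\le r$ and $\|Z'-Y\|\le r$. Define

$$
F=\{\|X-Y\|>r\},\qquad q=\mathbb P(F),\qquad I=\mathbb E\big[\|X-Y\|\mathbf 1_F\big]\ge rq .
$$

Let $a,\alpha^F,\beta^F,b$ be the images of $\mathbb P(\,\cdot\cap F)$ under $Z,X,Y,Z'$, respectively. Then $a,b\le\mu$, and

$$
\operatorname W_\infty(\alpha^F,a)\le r,\qquad
\operatorname W_\infty(b,\beta^F)\le r,\qquad
\operatorname W_1(a,b)\le I+2rq\le3I .
$$

The random point equal to $Z'$ on $F$ and to $Z$ on $F^c$ has law $\mu-a+b$. It lies within $3r$ of $Z'$. Lemma 4, applied with radius $3r$, therefore gives a measure $\eta$ with

$$
\eta\le19\Lambda\mu,\qquad|\eta|\le\frac{6I}r,\qquad\operatorname W_\infty(a+\eta,b+\eta)\le3r .
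$$

**Moving a fraction at a time.** The relay $\eta$ may exceed the available mass, so we use it in $N=20\Lambda$ rounds. Put $\alpha_j=(1-j/N)\alpha+(j/N)\beta$ for $0\le j\le N$. For $j<N$,

$$
N\alpha_j=\alpha+\zeta_j,\qquad N\alpha_{j+1}=\beta+\zeta_j,\qquad\text{where }\zeta_j=(N-1-j)\alpha+j\beta .
$$

There is a coupling of $(N-1)\mu$ and $\zeta_j$ with displacement at most $r$. Since $\eta\le(N-1)\mu$, we may weight this coupling by the density of $\eta$ with respect to its first marginal. The second marginal of the weighted coupling is a measure $\eta_j\le\zeta_j$ with $\operatorname W_\infty(\eta,\eta_j)\le r$. The triangle inequality gives

$$
\operatorname W_\infty(\alpha^F+\eta_j,\ \beta^F+\eta_j)\le r+3r+r=5r. \tag{9}
$$

We couple $N\alpha_j$ with $N\alpha_{j+1}$ by adding three plans:

- a plan satisfying (9);
- the image of $\mathbb P(\,\cdot\cap F^c)$ under $(X,Y)$;
- the identity plan on $\zeta_j-\eta_j$.

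All displacements are at most $5r$. Their integral is at most

$$
5r(q+|\eta|)+\operatorname W_1(\alpha,\beta)-I\le34I+\operatorname W_1(\alpha,\beta)\le35\operatorname W_1(\alpha,\beta).
$$

Divide each of these $N$ couplings by $N$, and glue them in order. The result couples $\alpha$ with $\beta$. Its displacement is at most $5Nr=100\Lambda r$, and its mean displacement is at most $35\operatorname W_1(\alpha,\beta)$. ∎

### B.5 Combining the scales

*Proof of Theorem 1.* Assume first that $\nu$ also has compact support and that $\nu\ne\mu$. Then $K(0)>0$, and $K$ vanishes for large $t$.

**Choice of scales.** Set $t_0=0$. As long as $K(t_k)>0$, define

$$
t_{k+1}=\min\{t\ge2t_k:\ K(t)\le K(t_k)/2\}.
$$

Since $t_1>0$ and $t_{k+1}\ge2t_k$, the construction stops at some $n$ with $K(t_n)=0$. By continuity of $K$, each $k<n$ satisfies $t_{k+1}=2t_k$ or $K(t_{k+1})=K(t_k)/2$.

It follows that for every $t\ge0$ there is an index $j\le n$ with

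$$
t_j\le2t,\qquad K(t_j)\le2K(t). \tag{10}
$$

Indeed, if $t\ge t_n$, take $j=n$. If $t_k\le t<t_{k+1}$, take $j=k+1$ when $t_{k+1}=2t_k$, and $j=k$ otherwise.

**The coupling.** By Lemma 1, there are probability measures $\rho_k$ with

$$
\operatorname W_\infty(\mu,\rho_k)\le t_k,\qquad\operatorname W_1(\rho_k,\nu)=K(t_k).
$$

In particular, $\rho_0=\mu$, $\rho_n=\nu$, and $\operatorname W_1(\rho_k,\rho_{k+1})\le\frac32K(t_k)$.

Apply Proposition 2 to $\rho_k$ and $\rho_{k+1}$ with $r=t_{k+1}$, and glue the resulting couplings. We obtain $X_k\sim\rho_k$ whose increments $D_k=\|X_{k+1}-X_k\|$ satisfy

$$
D_k\le100\Lambda t_{k+1},\qquad\mathbb ED_k\le\tfrac{105}2K(t_k).
$$

Both bounds are geometric in $k$. For every $j\le n$, they give

$$
\sum_{k<j}D_k\le200\Lambda t_j,\qquad\sum_{k\ge j}\mathbb ED_k\le105K(t_j).
$$

Given $t$, choose $j$ as in (10). Then

$$
\mathbb E\big(\|X_n-X_0\|-400\Lambda t\big)_+\le\sum_{k\ge j}\mathbb ED_k\le210K(t).
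$$

Dividing by $400\Lambda$ shows that the law of $(X_0,X_n)$ is $400\Lambda$-universal. If $\nu=\mu$, the identity coupling suffices.

**Removing compactness.** Let $\mu,\nu$ be as in the theorem. Let $\mu_R,\nu_R$ be their normalized restrictions to the closed ball of radius $R$, for large $R$. Then $\mu_R$ is $\Lambda$-convex, and both restrictions converge in $\operatorname W_1$ as $R\to\infty$.

Let $\pi_R$ be a $400\Lambda$-universal coupling of $\mu_R$ and $\nu_R$. These couplings are tight, so a subsequence converges weakly to some $\pi\in\Pi(\mu,\nu)$. For every $t\ge0$, lower semicontinuity and Lemma 1 give

$$
\int\Big(\frac D{400\Lambda}-t\Big)_+\mathrm d\pi\le\limsup_{R\to\infty}K_{\mu_R,\nu_R}(t)\le K_{\mu,\nu}(t).
$$

This completes the proof. ∎

## C Proofs for the Extensions and Consequences

*Proof of Theorem 2.* (a) Let $\pi$ be $C$-universal with $C=400\Lambda$. We may assume that $\delta=\operatorname W_1(\mu,\nu)>0$.

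Partition $\mathbb R^d$ into countably many Borel sets $A$ of diameter at most $\delta$. Since $\mu$ has no atoms, on each $A$ some Borel map pushes $\mu|_A$ onto $\pi(A\times\cdot)$. Together these maps define $T$ with $T_\#\mu=\nu$.

For $x\in A$, we have $\|x-Tx\|\le\operatorname{dist}(Tx,A)+\delta$. On $A\times\mathbb R^d$, we have $\operatorname{dist}(y,A)\le D(x,y)$. Using these bounds and then convexity,

$$
\int\Big(\frac{\|x-Tx\|}{C+1}-t\Big)_+\mathrm d\mu
\le\int\Big(\frac{D+\delta}{C+1}-t\Big)_+\mathrm d\pi
\le\frac{CK(t)+(\delta-t)_+}{C+1}.
$$

By Lemma 1, $(\delta-t)_+\le K(t)$, which proves the claim.

(b) Choose continuous linear functionals $l_i$ with $\|x\|=\sup_{i\ge1}|l_i(x)|$. Let $P_n=(l_1,\dots,l_n)$, and give $\mathbb R^n$ the maximum norm. Since $P_n$ is a contraction, it does not increase the excess profile.

Apply Theorem 1 to the images of $\mu$ and $\nu$ under $P_n$. By gluing, lift the resulting coupling to some $\pi_n\in\Pi(\mu,\nu)$. For $k\le n$,

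$$
\int\Big(\frac{\|P_k(x-y)\|_\infty}{400}-t\Big)_+\mathrm d\pi_n\le K(t).
$$

The set $\Pi(\mu,\nu)$ is weakly compact. By lower semicontinuity, any subsequential limit of $\pi_n$ satisfies this inequality for all $k$ and $t$. Monotone convergence in $k$ finishes the proof. ∎

*Proof of Corollary 1.* Let $\pi$ be $C$-universal. We use Proposition 1 throughout.

(a) By Hölder's inequality,

$$
\operatorname W_p\le\|D\|_{L^p(\pi)}\le\|D\|_{L^{p_0}(\pi)}^{1-\theta}\|D\|_{L^{p_1}(\pi)}^\theta\le C\operatorname W_{p_0}^{1-\theta}\operatorname W_{p_1}^\theta .
$$

(b) The variable $D/C$ is at most $\operatorname W_\infty$ and has mean at most $\operatorname W_1$. As in [24], convexity of $\phi$ gives

$$
\int\phi\Big(\frac D{C\lambda}\Big)\mathrm d\pi\le\frac{\operatorname W_1}{\operatorname W_\infty}\,\phi\Big(\frac{\operatorname W_\infty}\lambda\Big).
$$

The right side equals $1$ when $\lambda=\operatorname W_\infty\,\omega_\phi(\operatorname W_1/\operatorname W_\infty)$.

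(c) On any probability space, the standard moment characterization gives $\|f\|_{L^{\psi_s}}\asymp\sup_{p\ge1}p^{-1/s}\|f\|_{L^p}$, uniformly in $s\ge1$. Applying it to an arbitrary coupling gives the lower bound for $\operatorname W_{\psi_s}$. Applying it to $\pi$ gives the upper bound. ∎

*Proof of Corollary 2.* Let $\rho$ attain the minimum in Lemma 1(2) for the pair $(\alpha,\beta)$. Using $\Phi(\rho)$ as a competitor for the pair $(\Phi(\alpha),\Phi(\beta))$ gives

$$
K_{\Phi(\alpha),\Phi(\beta)}(At)\le AK_{\alpha,\beta}(t).
$$

A $400$-universal coupling $\pi$ of $\Phi(\alpha)$ and $\Phi(\beta)$ therefore satisfies

$$
\int\Big(\frac D{400A}-t\Big)_+\mathrm d\pi\le K_{\alpha,\beta}(t)\qquad\text{for all }t\ge0 .
$$

Integrate against $\varsigma_\phi$ as in the proof of Proposition 1. ∎

*Proof of Corollary 3.* Let $\Delta$ be the decreasing rearrangement of $D$ under a $C$-universal coupling. The middle inequality is the definition of $\operatorname W_\phi$, and the other two follow from (2). ∎

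*Proof of Corollary 4.* Glue $C$-universal couplings of $(\mu,\alpha)$ and $(\mu,\nu)$ along $\mu$. For every $\phi$, the resulting coupling of $\alpha$ and $\nu$ has Luxemburg cost at most $C\operatorname W_\phi(\mu,\alpha)+C\operatorname W_\phi(\mu,\nu)$. Apply the triangle inequality to the second term. ∎

## D Counterexamples

*Proof of Theorem 3.* Let $S$ be the support of $\mu$. Choose $x,y\in S$ and a point of $[x,y]$ outside $S$. Take affine coordinates $v=(v_1,v')$ in which this point is the origin, $x=(x_1,0)$ and $y=(x_1+1,0)$. Since $S$ is closed, there is $\delta\in(0,1)$ such that $S$ does not meet $\{|v_1|\le\delta,\ |v'|\le\delta\}$.

Fix $A>3C/\delta$, and define

$$
\|v\|^2=v_1^2+A^2|v'|^2,\qquad f(v)=\mathbf 1_{\{v_1>0\}}\big(1-|v'|/\delta\big)_+ .
$$

For $v,z\in S$ with $\|v-z\|\le\delta$, we claim that

$$
|f(v)-f(z)|\le\frac{\|v-z\|}{A\delta}. \tag{11}
$$

This is clear if the indicator takes the same value at both points. Otherwise $|v_1|,|z_1|\le\delta$, so $|v'|,|z'|>\delta$ and $f$ vanishes at both.

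Put $\tau=\delta/(3C)$. Since $S$ is connected, it contains a chain $x=p_0,\dots,p_N=y$ with steps of length at most $\tau$. Let $\sigma_i$ be the normalized restriction of $\mu$ to the ball of radius $\tau$ around $p_i$. Choose $\varepsilon>0$ with $\varepsilon\sum_i\sigma_i\le\mu$, and set

$$
\nu=\mu-\varepsilon\sigma_0+\varepsilon\sigma_N .
$$

Moving each $\varepsilon\sigma_i$ to $\varepsilon\sigma_{i+1}$ shows that $\operatorname W_\infty(\mu,\nu)\le3\tau$. Moving $\varepsilon\sigma_0$ directly to $\varepsilon\sigma_N$ shows that $\operatorname W_1(\mu,\nu)\le2\varepsilon$.

A $C$-universal coupling would thus have displacement at most $\delta$ and mean displacement at most $2C\varepsilon$. By (11),

$$
\int f\,\mathrm d(\nu-\mu)\le\frac{2C\varepsilon}{A\delta}<\frac{2\varepsilon}3 .
$$

However, $f=0$ on the support of $\sigma_0$, and $f\ge2/3$ on the support of $\sigma_N$. The integral is therefore at least $2\varepsilon/3$, a contradiction. ∎

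*Proof of Proposition 3.* (a) Let $z_0,\dots,z_n$ be the consecutive lattice points on the polygonal path

$$
(0,0)\to(k^2,0)\to(k^2,k)\to(0,k).
$$

Let $\mu$ be uniform on $z_0,\dots,z_{n-1}$, and let $\nu$ be uniform on $z_1,\dots,z_n$. Then $\operatorname W_\infty\le1$ and $\operatorname W_1\le k/n$.

By Birkhoff's theorem, every coupling is a mixture of bijections. Under any bijection, the orbit of $z_0$ ends at $z_n$, and each of its steps has length at least $1$. Either the orbit jumps directly from the bottom row to the top row, with a step of length at least $k$, or it visits the right side and has total length at least $2k^2$.

In both cases the squared steps sum to at least $k^2$. Hence $\operatorname W_2^2\ge k^2/n\ge k\operatorname W_1\operatorname W_\infty$.

A $C$-universal coupling with $C<k$ allows only the second case. Its mean displacement is then at least $2k^2/n$, which exceeds $C\operatorname W_1$. This is a contradiction.

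(b) Fix $0<\delta<1/(2C)$. Since $\int_0^{1/2}\mathrm dr/r=\infty$, there is a smooth function $\chi$ that equals $1$ near $0$, vanishes on $[1/2,\infty)$, and satisfies $|r\chi'(r)|\le\delta$. Define

$$
u(x)=x_1\chi(|x|),\qquad v(x)=x_2\chi(|x|),\qquad\xi=(\partial_2v,-\partial_1v).
$$

The field $\xi$ is divergence-free and compactly supported in the disc, so its flow $\Psi_s$ preserves $\mu$. Direct differentiation gives $|\nabla u-\xi|=|x|\,|\chi'(|x|)|\le\delta$.

For small $\varepsilon>0$, the map $T=\mathrm{id}+\varepsilon\nabla u$ is the gradient of a convex function. It is therefore the unique $\operatorname W_2$-optimal transport from $\mu$ to $\nu=T_\#\mu$. Its displacement equals $\varepsilon$ near the origin.

The map $T\circ\Psi_{-\varepsilon}$ also sends $\mu$ to $\nu$, and uniformly in $x$,

$$
T(\Psi_{-\varepsilon}(x))-x=\varepsilon(\nabla u-\xi)(x)+O(\varepsilon^2).
$$

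Thus $\operatorname W_\infty(\mu,\nu)\le2\delta\varepsilon<\varepsilon/C$ for small $\varepsilon$, and $T$ is not $C$-universal. A $1$-universal coupling would be $\operatorname W_2$-optimal, so this pair has none. ∎

## E Proof Roadmap and Origin of the Methods

**One scale.** Lemma 2 is McCann's displacement convexity argument [19], carried to the limit of a linear cost.

Lemma 3 is a finite-scale Lipschitz truncation. Classical truncation uses a maximal function [1], and dimension-free versions for Sobolev exponents above one appear in [3]. Variational substitutes for Calderón–Zygmund decompositions are used in [9] and in work cited there. The idea of following the rays on which a Kantorovich potential has maximal slope comes from Klartag's needle decomposition [18].

Lemma 4 follows a principle from interpolation theory: decomposing test functions with respect to two norms is dual to solving an equation with simultaneous bounds in two norms [20]. The classical decomposition for Sobolev spaces is due to DeVore and Scherer [13].

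These tools are linear, whereas transport costs are not. Proposition 2 bridges the gap. It pulls only the long moves back to $\mu$, routes them there, and returns the relay to two measures that may be singular. Its passage through mixtures of $\alpha$ and $\beta$ is a discrete form of the Dacorogna–Moser construction [12].

**All scales.** Lemma 1(2) identifies the excess profile as the approximation functional of the pair $(\operatorname W_\infty,\operatorname W_1)$. The choice of the scales $t_k$ is adapted from proofs of the $K$-divisibility theorem [7, 10]. It makes both error sums geometric, which keeps the constant independent of $\phi$.
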